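# Lower Bounds for Learning Classifier Systems Value Iteration with Accuracy-based Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Drugowitsch and Barry proved that Value Iteration with a Learning Classifier System (LCS) of averaging classifiers converges for fixed mixing weights, and conjectured a property that would extend this to accuracy-based mixing. In this paper we show that the conjecture is false, and that the difficulty goes beyond the choice of iteration. We weight classifiers by any positive, non-constant, continuously differentiable function of their mean squared error, and fix any rational discount factor in (0,1). Solving the LCS fixed point equation to a small constant residual is then PPAD-hard, even with a single action. On problems with N states and exponentially many actions, every method that sees the problem only through Dynamic Programming updates needs $2^{\Omega(N)}$ of them in the worst case, where constant mixing needs O(1). Whether the iteration converges from all initial vectors is undecidable, and even $\Pi^1_1$-hard, for problems with two actions and a unique fixed point. All three bounds hold with at most two classifiers per state, and they are tight when the weights are negative integer powers of the error.

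## 1 Introduction

In [6], Drugowitsch and Barry studied Value Iteration with a fixed population of averaging classifiers. With constant mixing weights the update is a contraction, as it is for all averagers in the sense of Gordon [8]. For weights that are an inverse power of the classifier errors, they reduced convergence to the conjecture that the approximation operator is increasing [6, Conjecture 3.10]. They also asked which mixing functions are safe, and argued that their analysis carries over to iterations that remember several earlier estimates [6, Secs. 3.5 and 3.7]. The stability question returns in the monograph [5], and we know of no published resolution. The divergence example of Wada, Takadama and Shimohara [16] concerns a different update, the Q-bucket-brigade.

A counterexample to the conjecture would leave much of this programme intact. One could still hope to weight by accuracy more gently, to reach the same fixed point by damping or by slowly changing weights, or to test in advance whether a population is safe. We give worst-case lower bounds against all three. For every non-constant, continuously differentiable accuracy function and every rational discount factor in (0,1), we show that

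1. finding a vector with a small constant residual is PPAD-hard, already with one action (Theorem 3.3);
2. finding it from Dynamic Programming updates alone takes exponentially many updates, if exponentially many actions are allowed (Theorem 3.7);
3. deciding convergence from all initial vectors is $\Pi^1_1$-hard, already with two actions (Theorem 3.10).

Within this class of accuracy functions, the guarantee of [6] therefore holds for the constant ones and for no others.

Bounds of these kinds are known for maps that an adversary can design freely. Exponential query bounds for Brouwer fixed points go back to Hirsch, Papadimitriou and Vavasis [10], and were strengthened by Babichenko [1] and Rubinstein [15]. Global convergence of saturated linear systems is undecidable by a theorem of Blondel, Bournez, Koiran and Tsitsiklis [3]. These results do not apply directly here, as our map is a convex, increasing contraction followed by a prescribed averaging rule. For Value Iteration without approximation, Balaji et al. [2] proved the finite-horizon problem EXPTIME-complete. Like them, we express subtraction through a common offset.

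After fixing the framework, we show that two overlapping classifiers can amplify a signal by an arbitrary factor, and we use the transition probabilities to connect such amplifiers into networks. Three networks then give the three lower bounds. We end with matching upper bounds.

## 2 LCS Value Iteration

This section defines the iteration and recalls what is known for constant mixing.

### 2.1 The Reinforcement Learning Framework

We have a set $S$ of $N$ states, a finite action set $A$, transition probabilities $p_{ij}(a)$, expected rewards $r_i(a)$, and a discount factor $\gamma\in(0,1)$. All of these numbers are rational. The Dynamic Programming (DP) update is

$$(TV)(i)=\max_{a\in A}\Big(r_i(a)+\gamma\sum_{j\in S}p_{ij}(a)V(j)\Big).$$

We write $\|\cdot\|$ for the maximum norm, $\mathbf 1$ for the all-ones vector, and $[s]_+=\max(s,0)$. The truncations of $s$ to $[0,1]$ and to $[-1,1]$ are $\sigma(s)$ and $\operatorname{clip}(s)$.

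### 2.2 Averaging Classifiers and Their Mixing

A population is a family of non-empty matched state sets $S_1,\dots,S_K$ that covers $S$. An *instance* is a problem as above together with a population. States are sampled uniformly, so on a target $U\in\mathbb R^N$ classifier $k$ has the prediction and the error

$$U_k=\frac1{|S_k|}\sum_{i\in S_k}U(i),\qquad \varepsilon_k=\frac1{|S_k|}\sum_{i\in S_k}(U(i)-U_k)^2 .$$

An *accuracy function* is a continuously differentiable $g:(0,\infty)\to(0,\infty)$. It gives the approximation operator

$$(\mathcal CU)(i)=\frac{\sum_{k:\,i\in S_k}g(\varepsilon_k)\,U_k}{\sum_{k:\,i\in S_k}g(\varepsilon_k)} .$$

The choice $g(\varepsilon)=\varepsilon^{-\nu}$ is the operator of [6, App. B], where the usual setting is $\nu=1$. If $g$ has a finite positive limit at zero, we use it as $g(0)$. Otherwise, a state $i$ that is matched by a classifier of zero error receives that classifier's prediction $U(i)$. Our lower bounds do not depend on this convention.

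LCS Value Iteration is $V_{t+1}=\mathcal CTV_t$. We call $V$ a *$\rho$-solution* if $\|V-\mathcal CTV\|\le\rho$. An instance is *$B$-bounded* if every state is matched by at most two classifiers, every classifier matches at most $B$ states, and all rewards lie in $[-B,B]$.

Each component of $\mathcal CU$ is an average of components of $U$. Hence $\mathcal CT$ maps the cube $\|V\|\le\max|r_i(a)|/(1-\gamma)$ into itself. By Brouwer's theorem, it has a fixed point there whenever it is continuous.

### 2.3 Constant Mixing

If $g$ is constant, then $\mathcal C$ is a stochastic matrix and $\mathcal CT$ is a contraction with modulus $\gamma$ [6, Sec. 3.4]. On a $B$-bounded instance, the iteration started at zero reaches a $\rho$-solution as soon as $\gamma^tB\le\rho$, whatever the numbers of states and actions. The exact fixed point can be found by linear programming, as $U=T\mathcal CU$ is Bellman's Equation of another problem [8].

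## 3 Complexity Considerations

From here on we fix a rational $\gamma\in(0,1)$ and a **non-constant** accuracy function $g$. Constants may depend on both.

### 3.1 Two Classifiers as an Amplifier

A single outlying state adds little to the error of a large classifier. Two classifiers that share only such a state can therefore have moderate errors and very different predictions. A small change in their errors then moves the mixed prediction a long way.

**Lemma 3.1.** *For every $\eta\in(0,1]$ there is an odd, bounded, continuous function $\phi:\mathbb R\to\mathbb R$ with*

$$s\le\phi(s)\le(1+\eta)s,\qquad 0\le s\le 2, \tag{1}$$

*such that the following holds for a computable sequence of positive rationals $c$ tending to zero. There are a block of states covered by two classifiers, three of its states $o,i^+,i^-$, and rational vectors $b,u$ with $\|u\|\le\frac12$, such that every target $U=w\mathbf 1+b+su$ with $w,s\in\mathbb R$ gives both classifiers a positive error and satisfies*

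$$c\Big((\mathcal CU)(o)-\tfrac12(\mathcal CU)(i^+)-\tfrac12(\mathcal CU)(i^-)\Big)=\phi(s).$$

*Proof.* As $g'$ is continuous and not identically zero, there is a rational $\tau>0$ with $g'(7\tau^2/2)\ne0$. Define

$$\varepsilon_\pm(s)=\tau^2\Big(3+\tfrac12(1\pm s)^2\Big),\qquad h(s)=\frac{g(\varepsilon_+(s))-g(\varepsilon_-(s))}{g(\varepsilon_+(s))+g(\varepsilon_-(s))}.$$

Then $h$ is odd and continuous, $|h|<1$, and $h'(0)=\tau^2g'(7\tau^2/2)/g(7\tau^2/2)\neq0$. Take a rational $\alpha$ with the sign of $h'(0)$ and with $\tau|\alpha|\le\frac12$. If $|\alpha|$ is small enough, the infimum and supremum of $h(\alpha s)/s$ over $(0,2]$ are positive and differ by a factor less than $1+\eta$. Hence $\phi(s)=\beta h(\alpha s)$ satisfies (1) for some rational $\beta>0$.

For odd $q\ge1$ let $n=3q^2+1$, which is a multiple of 4. The block consists of $o$ and two disjoint sets $W_+,W_-$ of $n-1$ further states each. The classifiers match $W_\pm\cup\{o\}$, and $i^\pm$ is any state of $W_\pm$.

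Let the target be $w$ at $o$ and $w\pm n\tau/q$ on $W_\pm$. Then add $\tau(1\pm\alpha s)$ at $n/4$ states of $W_\pm$, and subtract it at another $n/4$. This target has the required form. The two predictions are $w\pm(n-1)\tau/q=w\pm3q\tau$, and the errors are

$$\frac{n-1}{n^2}\Big(\frac{n\tau}q\Big)^2+\frac{\tau^2}2(1\pm\alpha s)^2=\varepsilon_\pm(\alpha s).$$

Therefore $(\mathcal CU)(i^\pm)=w\pm3q\tau$ and $(\mathcal CU)(o)=w+3q\tau h(\alpha s)$. The claim follows with $c=\beta/(3q\tau)$. □

Changing $s$ from 0 to 1 moves the target by at most $\frac12$, and its approximation by at least $1/c$. So $\mathcal C$ is not a non-expansion for small $c$. It commutes with scalar shifts, so by [6, Lemma 3.2] it is not increasing. This refutes [6, Conjecture 3.10] for every $\nu>0$.

### 3.2 Networks of Classifiers

We will now let the DP update supply the input $s$ of each amplifier.

**Definition 3.1 (Piecewise Linear Function).** A *polyhedral* function is a maximum of finitely many affine functions with rational coefficients, which we call its *pieces*. A *piecewise linear* function is a difference $H=H^+-H^-$ of two polyhedral functions.

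Piecewise linear functions are closed under rational linear combinations, maxima and minima, because

$$\max(H_1^+-H_1^-,\;H_2^+-H_2^-)=\max(H_1^++H_2^-,\;H_2^++H_1^-)-(H_1^-+H_2^-). \tag{2}$$

**Definition 3.2 (Network).** A *network* has units $j=1,\dots,D$. Each is either *amplified* or *damped*, and has a piecewise linear input $H_j=H_j^+-H_j^-$ on $\mathbb R^D$. An *envelope of size $\Lambda\ge1$* is an array of rationals $\lambda_{jl}\ge0$ with $\sum_l\lambda_{jl}\le\Lambda$ for all $j$, such that every piece $a\cdot x+a_0$ of $H_j^\pm$ has $|a_l|\le\lambda_{jl}$ for $l=1,\dots,D$ and $|a_0|\le\Lambda$.

Given $\eta$ and $\Lambda$, we take $\phi$ and some $c\le\gamma/(2\Lambda)$ from Lemma 3.1. The *network map* $F$ is given by $F_j=\phi\circ H_j$ for amplified units and $F_j=cH_j$ for damped units. Thus an amplified unit distorts its input slightly, whereas a damped unit computes exactly but shrinks the result.

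**Lemma 3.2.** *From a network and an envelope we can construct an instance and a rational, linear, surjective non-expansion $x:\mathbb R^N\to\mathbb R^D$ with these properties:*

1. *$x(\mathcal CTV)=F(x(V))$ for all $V$.*
2. *$\mathcal CT$ is continuous, and $x$ maps its fixed points bijectively to those of $F$. A trajectory $V_t$ converges if and only if $x(V_t)$ converges.*
3. *The instance is $B$-bounded and has at most $2BD$ states, where $B$ depends only on $\gamma,g,\eta,\Lambda$. If each $H_j^\pm$ has at most $k$ pieces, then $k^2$ actions suffice.*
4. *$TV$ can be computed from $V$ and the numbers $H_j^\pm(x(V))$. For a given envelope and given kinds of units, the rule for doing so, the population and the map $x$ do not depend on the $H_j^\pm$.*

*Proof.* Each amplified unit $j$ gets its own block from Lemma 3.1. We set

$$x_j(V)=c\big(V(o)-\tfrac12V(i^+)-\tfrac12V(i^-)\big),$$

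and give each state $i$ of the block the polyhedral function

$$f_i=b(i)+\big(\tfrac12+u(i)\big)H_j^++\big(\tfrac12-u(i)\big)H_j^- .$$

Each damped unit $j$ gets a block of two states $i^\pm$, each matched only by a classifier of its own. Here we set $x_j(V)=c(V(i^+)-V(i^-))$ and $f_{i^\pm}=H_j^\pm$.

In both cases $x_j(V)=v_j\cdot V$, where the entries of $v_j$ sum to zero and their absolute values sum to $2c\le1$. The $v_j$ have disjoint supports, so $x$ is a surjective non-expansion.

With absolute values taken componentwise, the vector $\gamma^{-1}\sum_l\lambda_{jl}|v_l|$ has total mass at most $2c\Lambda/\gamma\le1$. We add the missing mass to the first state and call the resulting distribution $\mu_j$. A state $i$ of block $j$ gets one action for each piece $a\cdot x+a_0$ of $f_i$, with reward $a_0$ and transition vector

$$\mu_j+\gamma^{-1}\sum_l a_lv_l .$$

This is a probability distribution, because $|a_l|\le\lambda_{jl}$ and each $v_l$ sums to zero. We repeat actions so that all states have equally many. Then

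$$(TV)(i)=\gamma\,\mu_j\cdot V+f_i(x(V)), \tag{3}$$

and properties 3 and 4 follow.

On the block of an amplified unit, (3) has the form $w\mathbf 1+b+su$ with $s=H_j(x(V))$, so Lemma 3.1 applies. On the block of a damped unit, $\mathcal C$ is the identity. This proves property 1.

Adding a constant to the target on one block adds the same constant to its approximation. Hence $\mathcal CTV=\gamma PV+\Gamma(x(V))$, where $P$ is the stochastic matrix with row $\mu_j$ at the states of block $j$. The map $\Gamma$ is continuous, as all errors in amplifier blocks are positive. If $x(V_t)\to x^*$, it follows from $\gamma<1$ that $V_t\to(I-\gamma P)^{-1}\Gamma(x^*)$. The converse holds by continuity of $x$.

The same formula shows that a fixed point $V$ is determined by $x(V)$, which is a fixed point of $F$ by property 1. Finally, if $F(x^*)=x^*$, then any trajectory with $x(V_0)=x^*$ converges to a fixed point with image $x^*$. □

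In particular, for every $\rho$-solution $V$, the point $x=x(V)$ satisfies $\|x-F(x)\|\le\rho$.

### 3.3 Problems with a Single Action

With a single action the inputs $H_j$ are affine, and all non-linearity has to come from the mixing. We will use two published results.

The first is Hornik's theorem [11, Theorem 2]. If $\phi$ is continuous, bounded and non-constant, then the finite sums $\sum_kc_k\phi(a_ks+b_k)$ are uniformly dense in the continuous functions on any compact interval. By continuity, rational parameters suffice.

The second is the PPAD-completeness of Pure-Circuit [4, Theorem 2.1]. In this problem we are given nodes and gates, with each node the output of exactly one gate. We must assign $0$, $1$ or $\bot$ to the nodes so that these rules hold:

- A NOR gate has two inputs and one output. The output is 1 if both inputs are 0, and it is 0 if either input is 1.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

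**Theorem 3.3.** *There are constants $\rho,B>0$ such that finding a $\rho$-solution is PPAD-hard on $B$-bounded instances that have a single action and are promised to have a fixed point.*

*Proof.* We introduce a real variable $y_v$ and an affine function $\ell_v(y)$ for each node $v$. For the output of a NOR gate with inputs $u,u'$, this function is $2-3(y_u+y_{u'})$. For the two outputs of a PURIFY gate with input $u$, the functions are $4y_u-1$ and $4y_u-2$. Suppose that

$$|y_v-\sigma(\ell_v(y))|\le0.1\quad\text{for all }v. \tag{4}$$

We read $y_v\le0.1$ as 0, $y_v\ge0.9$ as 1, and anything else as $\bot$. All $y_v$ are at least $-0.1$. Hence the function of a NOR gate is at least 1.4 if both inputs read 0, and at most $-0.4$ if one reads 1.

Both functions of a PURIFY gate are negative if the input reads 0, and both exceed 1 if it reads 1. Moreover, the first is at least 1 if $y_u\ge\frac12$, and the second is at most 0 otherwise. So (4) yields a solution of the circuit.

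Take $\eta=0.01$ and a bound $\beta$ on $|\phi|$. By Hornik's theorem we can fix rationals with

$$\Big|\sum_kc_k\phi(a_ks+b_k)-\sigma(s)\Big|\le0.01\qquad\text{for }|s|\le6\beta+8 .$$

Our network has amplified units $z_{v,k}$ with inputs $a_k\ell_v(y)+b_k$, and amplified units $y_v$ with inputs $\sum_kc_kz_{v,k}$. These inputs are affine, and the absolute values of their coefficients form an envelope of constant size. Lemma 3.2 gives, in polynomial time, a $B$-bounded instance with one action and a continuous update.

Choose $\rho\le0.01$ with $\rho\sum_k|c_k|\le0.01$. At a $\rho$-solution we have $|y_v|\le\beta+1$ for all $v$, and so $|\ell_v(y)|\le6\beta+8$. The input of unit $y_v$ is therefore within $0.02$ of $\sigma(\ell_v(y))$. By (1) and oddness, $\phi$ changes this input by at most $0.02$. Adding the residual $\rho$ gives (4). □

### 3.4 Multi-Step Iterations

Our next bound needs no assumption from complexity theory.

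**Definition 3.3 (Scheme).** A *scheme* is a possibly randomised algorithm that knows $\gamma$, $g$ and the population. It may submit vectors $V\in\mathbb R^N$ of its choice and receive $TV$, but has no other access to the problem. Its memory and computation are unlimited.

This includes the multi-step iterations of [6, Sec. 3.7], as well as damping, extrapolation and any schedule for updating the mixing weights.

As in [10, 1], we will hide a long path that a scheme has to follow. Naming its vertices by an error-correcting code is an idea from [15], and the fan-shaped space below is modelled on that of Lin and Sternfeld [12]. The additional difficulty is that $T$ is convex and can be queried anywhere, so its maxima must not reveal distant parts of the path.

Let $e_0,e_1,\dots$ be the unit sequences, and define

$$\Delta_t=\{ue_t+ve_{t+1}:0\le u,v\le2\},\qquad\Delta=\bigcup_{t\ge0}\Delta_t .$$

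For real $s\ge0$, let $e(s)$ interpolate linearly between consecutive $e_t$. Every non-zero $y\in\Delta$ is $m\,e(s)$ for a unique mass $m>0$ and position $s\ge0$. We define $G:\Delta\to\Delta$ by $G(0)=e_0$ and $G(m\,e(s))=\bar m\,e(\bar s)$, where

$$\bar m=\max\big\{\min(1,|4m-1|),\,1-s\big\},\qquad
\bar s=\begin{cases}0,&m<\frac14,\\ [\,s+\operatorname{clip}(4m-3)\,]_+,&m\ge\frac14.\end{cases}$$

Thus heavy points move forwards, and light points move backwards or return to the start.

**Lemma 3.4.** *$G$ is continuous on each $\Delta_t$. There are continuous functions $G_*,G_{-1},\dots,G_2$ such that for all $t\ge1$,*

$$G(ue_t+ve_{t+1})=G_*(u,v)\,e_0+\sum_{k=-1}^2G_k(u,v)\,e_{t+k}. \tag{5}$$

*Furthermore, there is a $\delta\in(0,1]$ with $\|G(y)-y\|\ge\delta$ on $\Delta$.*

*Proof.* At $m=\frac14$ both cases give $[1-s]_+e_0$, and as $m\to0$ the image tends to $e_0$. This shows continuity. For $t\ge1$ we have $s\ge1$, so the term $1-s$ and the positive part have no effect. That gives (5), with $G_*=[1-4(u+v)]_+$.

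Suppose that $m\,e(s)$ is a fixed point. If $m\ge\frac12$, then $m=\bar m=1$, and so $\bar s=s+1\ne s$. If $m<\frac12$, then $s=\bar s\le[s-1]_+$, so $s=0$ and $\bar m=1\neq m$. Hence $G$ has no fixed point, and by compactness $\|G(y)-y\|$ is bounded away from zero on $\Delta_0\cup\Delta_1\cup\Delta_2$. By (5), it takes the same values on every $\Delta_t$ with $t\ge2$. □

We now hide a long part of $\Delta$ in few dimensions. Let $d$ be a large multiple of 4. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of $\{\pm1\}^d$. Greedy selection therefore gives at least $e^{d/8}$ *codewords*, any two of which differ in at least $d/4$ places.

Let $L=\lfloor e^{d/16}\rfloor-1$, and form disjoint classes $0,\dots,L$ of $L+1$ codewords each. The *hidden path* consists of one codeword $E_t$ from each class $t$.

We write points of $\mathbb R^{2d}$ as $x=(x^0,x^1)$. Let $Z_p(x)$ be $4/d$ times the sum of the $3d/4$ largest absolute values of the components of $x^p$. We say that $x^p$ *selects* the codeword $E$ if $\frac4dE\cdot x^p>Z_p(x)$. Distinct codewords $E,E'$ agree in at most $3d/4$ places, so

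$$\tfrac4d(E+E')\cdot x^p\le2Z_p(x).$$

Hence each half of any point selects at most one codeword. For $0\le t\le L$ and $p=t\bmod2$, define

$$a_t(x)=\big[\tfrac4dE_t\cdot x^p-Z_p(x)\big]_+,\qquad
\theta=\sum_ta_t-\max_{0\le t<L}(a_t+a_{t+1}),\qquad y_t=[a_t-\theta]_+,$$

and let $y_t=0$ for $t>L$. At most one even and one odd index have $a_t>0$. If there are two such indices and they are not adjacent, then $\theta$ is the smaller of the two values. In all other cases $\theta=0$. As $a_t(x)\le\|x\|$, we get $y(x)\in\Delta$ whenever $\|x\|\le2$.

In the other direction, we encode $z\in\Delta$ by the point $\iota(z)$ with halves

$$\iota(z)^p=\sum_{t\le L,\ t\equiv p\ (\mathrm{mod}\ 2)}z_tE_t .$$

If $x^p=z_tE_t$, then $\frac4dE_t\cdot x^p=4z_t$ and $Z_p(x)=3z_t$. So $y(\iota(z))=z$ whenever $z$ vanishes beyond index $L$. The map that we want to simulate is

$$F^*(x)=\iota\big(G(y(x))\big)\in[-1,1]^{2d},\qquad\|x\|\le2 .$$

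**Lemma 3.5.** *If $\|x\|\le2$ and $\|x-F^*(x)\|\le\delta/36$, then $a_t(x)>0$ for some $t\ge L-2$.*

*Proof.* Each $a_t$ has Lipschitz constant 7. Their sum is the maximum over even indices plus the maximum over odd indices. Hence $\theta$ has Lipschitz constant 28, and $y$ has Lipschitz constant 35.

If the conclusion fails, then $G(y(x))$ vanishes beyond index $L$, and so $y(F^*(x))=G(y(x))$. This gives $\|y(x)-G(y(x))\|\le35\delta/36$, contrary to Lemma 3.4. □

The following lemma, which is proved in Appendix A, deals with convexity.

**Lemma 3.6.** *For every $\eta>0$ there is a $\Lambda$, independent of $d$, such that each hidden path has piecewise linear functions $H_j:\mathbb R^{2d}\to[-1,1]$, $j=1,\dots,2d$, with these properties:*

1. *$|H_j(x)-F_j^*(x)|\le\eta$ for $\|x\|\le2$.*
2. *The $H_j^\pm$ have $2^{O(d)}$ pieces, and $\lambda_{jl}=\Lambda/(2d)$ is an envelope of size $\Lambda$.*
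3. *For every $x\in\mathbb R^{2d}$, a rule that is the same for all hidden paths computes the $H_j^\pm(x)$ from $x$, the vector $a(x)$, the codeword $E_0$, and the codewords $E_{t'}$ with $|t'-t|\le2$ for some $t$ with $a_t(x)>0$.*

This leads to the result:

**Theorem 3.7.** *There are constants $\rho,B,\kappa>0$ such that for infinitely many $N$ there is a family of $B$-bounded instances with $N$ states, $2^{O(N)}$ actions and a common population, with the following property. Every instance has a fixed point, but a scheme that finds a $\rho$-solution of each with probability at least $\frac12$ needs at least $2^{\kappa N}$ DP updates in the worst case.*

*Proof.* Take a positive rational $\rho=\eta\le\delta/108$. For each hidden path, we apply Lemma 3.2 to $2d$ amplified units with the inputs of Lemma 3.6. This gives $N=\Theta(d)$.

If $V$ is a $\rho$-solution and $x=x(V)$, then $\|x\|\le1+\eta+\rho\le2$ and $\|x-F^*(x)\|\le\rho+2\eta\le\delta/36$. By Lemma 3.5, $a_t(x)>0$ for some $t\ge L-2$.

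Draw the $E_t$ independently and uniformly from their classes, and fix the random choices of the scheme. We count its output as a last query, and suppose that it makes $Q\le L/4$ queries in total. Call the $k$th query $V$ *lucky* if $a_t(x(V))>0$ for some $t>2k-2$. A correct output is lucky.

If the $k$th query is not lucky, then by Lemma 3.6(3) and Lemma 3.2(4) its answer is a fixed function of the query and of $E_0,\dots,E_{2k}$. By induction, there is a vector $\hat V_k$, depending only on $E_0,\dots,E_{2k-2}$, that equals the $k$th query whenever no earlier query was lucky.

The halves of $x(\hat V_k)$ select at most two codewords. Each of these lies in at most one class $t$, and if $t>2k-2$ it equals $E_t$ with probability $1/(L+1)$. So query $k$ is the first lucky one with probability at most $2/(L+1)$, and the scheme succeeds with probability at most $2Q/(L+1)<\frac12$.

Averaging over its random choices, there is a hidden path on which it succeeds with probability less than $\frac12$. As $L=2^{\Omega(N)}$, the theorem follows. □

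### 3.5 Deciding Convergence

We now ask whether the instances on which the plain iteration converges can be recognised. A set of integers is $\Pi^1_1$ if it can be defined by a universal quantifier over real numbers followed by an arithmetical condition. A $\Pi^1_1$-hard set is not arithmetical. In particular, neither it nor its complement is recursively enumerable.

A *tree* is a prefix-closed set of finite sequences of natural numbers. We will use Kleene's normal form [14, Ch. 16]: for every $\Pi^1_1$ set one can compute, from an integer, a decision procedure for a tree that has no infinite branch exactly if the integer is in the set. Turning infinite branches into recurring computations is a standard technique [9].

A *machine* has finitely many counters with values in $\mathbb N$ and instructions $1,\dots,J$, and it receives one arbitrary bit at every step. An instruction either increments a counter and jumps, or branches on whether a counter is zero and decrements it if not, or branches on the current bit. The machine *signals* when it is at a distinguished instruction $k_*$. A *run* is an infinite computation from any configuration. Such machines can evaluate all computable functions [13].

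The iteration may start anywhere, so our simulation of a machine must also control points that encode no configuration.

**Lemma 3.8.** *From a machine we can compute a piecewise linear map $f$ of a Euclidean space into itself, and a piecewise linear function $u$ from that space to $[0,\frac14]$, with these properties:*

1. *If $u>0$ infinitely often along some orbit of $f$, then some run signals infinitely often.*
2. *For every run there is an orbit on which $u=\frac14$ at the signal times and $u=0$ at all other times. Its starting point is rational if all bits are zero.*

*Proof.* For a machine with $m$ counters, let $\xi=(k,n_1,\dots,n_m,\omega)\in\mathbb R^{m+2}$ and

$$X=\{1,\dots,J\}\times\big(\{0\}\cup[1,\infty)\big)^m\times\big([0,1]\cup[2,3]\big).$$

The points within distance $\frac14$ of $X$ form finitely many boxes $R$, at distance at least $\frac12$ from each other. A box specifies an instruction, which counters are zero, and a bit $b$, which is 0 for $\omega$ near $[0,1]$ and 1 for $\omega$ near $[2,3]$. It therefore determines the integer changes that one step makes to the instruction number and the counters. Let $h_R$ be the vector of these changes, followed by $-6b$.

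We add a coordinate $v$, and define $f$ by

$$\xi\mapsto(k,n_1,\dots,n_m,3\omega)+\sum_R\big[1-2\operatorname{dist}(\xi,R)\big]_+h_R,\qquad
v\mapsto\min\big\{v,\tfrac14-\operatorname{dist}(\xi,X)\big\}.$$

On a box $R$ the sum equals $h_R$. Let $u=\big[\min\{v,\frac14-|k-k_*|\}\big]_+$.

The coordinate $v$ never increases. If $u>0$ infinitely often, then $v$ is always positive, and so $\xi$ always lies in a box. Rounding $k$ and the $n_i$ by $s\mapsto\lfloor s+\frac12\rfloor$ commutes with integer changes and agrees with the zero tests of the box. It therefore gives a run, which signals whenever $u>0$.

Conversely, given a run with bits $b_t$, we start from its initial configuration with $v=\frac14$ and $\omega=\sum_{t\ge0}2b_t3^{-t}$. The update $\omega\mapsto3\omega-6b$ removes the leading bit. Hence $\xi$ stays in $X$ and follows the run. □

We will run $f$ on damped units, where its signals fade geometrically. Two amplified units make them visible again.

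**Lemma 3.9.** *Let $\phi$ satisfy (1) with $\eta=1$, let $u_t\ge0$, and consider*

$$z_{t+1}=\phi\big(\sigma(2z_t-4w_t+u_t)\big),\qquad
w_{t+1}=\phi\Big(\sigma\big(\min\{2z_t,\;8w_t+[z_t-\tfrac12]_+\}\big)\Big).$$

1. *If $u_t=0$ for all large $t$, then $(z_t,w_t)=(0,0)$ for all large $t$.*
2. *If $(z_t,w_t)=(0,0)$ and $u_t>0$, then $z$ exceeds $\frac12$ at some later time.*

*Proof.* After one step, both variables lie in $[0,2]$. If $w_t=0$ and $0<z_t\le\frac12$, then $w_{t+1}=0$ and $z_{t+1}\ge2z_t$. In the situation of the second claim we have $z_{t+1}>0$ and $w_{t+1}=0$, so that claim follows.

For the first claim, we consider only times $t\ge1$ after the input has vanished. If $z_t=0$ at one of them, both variables are zero from the next step on. So suppose that $z_t>0$ throughout.

Then $w$ cannot always be zero, as $z$ would exceed $\frac12$ and make it positive. Once positive, $w$ stays positive. From

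$$z_{t+1}\le\min(2,4z_t),\qquad w_{t+1}\ge\min(1,2z_t,8w_t)$$

we get $w_{t+1}/z_{t+1}\ge\min(\frac12,2w_t/z_t)$. Hence $w_t\ge z_t/2$ at some time. This gives $z_{t+1}=0$, a contradiction. □

**Theorem 3.10.** *It is $\Pi^1_1$-hard to decide whether LCS Value Iteration converges from every initial vector. This holds for instances with two actions, at most two classifiers per state, and a unique fixed point.*

*Proof.* Given a decidable tree, we build a machine whose first counter holds a finite sequence, under a computable bijective coding. It repeats this loop:

1. Wait for as long as the received bit is 0.
2. Clear the other counters, and use the bits to choose a natural number.
3. Append this number to the sequence. If the result is not in the tree, idle forever without signalling.
4. Signal.

A run that signals infinitely often is at the start of the loop after its first signal, and from then on it builds an infinite branch. Conversely, the machine can follow any infinite branch, with waiting times of our choice.

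Take $f$ and $u$ from Lemma 3.8. We introduce a variable $a$, and multiply the constant term of every piece by it. This gives $\hat f$ and $\hat u$ with $\hat f(a,a\zeta)=af(\zeta)$ and $\hat u(a,a\zeta)=au(\zeta)$ for $a>0$. Our network has damped units $(a,\zeta)$ with inputs $(a,\hat f(a,\zeta))$. It also has the amplified units $z,w$ of Lemma 3.9, driven by

$$u_t=\big[\min\{a_t,\hat u(a_t,\zeta_t)\}\big]_+ .$$

Choose any envelope. The inputs of the damped units have no constant terms, so each step multiplies $\|(a,\zeta)\|$ by at most $2c\Lambda<1$. These units therefore tend to zero. Together with Lemma 3.9(1), this shows that zero is the only fixed point of $F$.

If $a_0\le0$, then $u_t=0$ for all $t$. If $a_0>0$, then $a_t=c^ta_0$, the points $\zeta_t/a_t$ form an orbit of $f$, and $u_t=a_tu(\zeta_t/a_t)$.

Suppose that the tree has no infinite branch. By Lemma 3.8(1), $u_t$ is eventually zero on every orbit of $F$. By Lemma 3.9(1), every orbit converges to zero.

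Now suppose that there is an infinite branch. We define a run and a sequence $(z_t,w_t)$ together, by induction on time. We start with $(z_0,w_0)=(0,0)$, and use the input $u_t=c^t/4$ at signal times and $u_t=0$ otherwise. The machine follows the branch. After each signal, it waits until $z$ has exceeded $\frac12$ and $(z,w)$ has returned to $(0,0)$. By Lemma 3.9, every such wait is finite.

By Lemma 3.8(2), this run and this sequence are produced by an orbit of $F$ with $a_0=1$. On it, $z_t=0$ and $z_t>\frac12$ both occur infinitely often. Lemma 3.2 now gives the theorem, except for the number of actions.

The bound on that number in Lemma 3.2(3) does not depend on the discount factor. We may therefore build the instance with discount factor $\gamma^\ell$, and with actions named by the binary words of some length $\ell\ge1$. We then replace the choice at each state by a binary decision tree of depth $\ell$, and use the discount factor $\gamma$. Each added state is matched only by a classifier of its own. The first $\ell-1$ moves are deterministic and have no reward. The last performs the original action, with its reward multiplied by $\gamma^{1-\ell}$.

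On the original states, $\ell$ new iterations equal one old iteration, so a new trajectory interleaves $\ell$ old ones. From time $\ell$ on, the value of each added state is a fixed continuous function of the values of the original states a fixed number of steps earlier. Hence the fixed point is still unique, and all new trajectories converge to it if and only if all old trajectories converge. □

Fixing the initial vector does not restore decidability.

**Corollary 3.11.** *It is undecidable whether LCS Value Iteration converges on a given instance from a given rational initial vector.*

*Proof.* Take a machine that ignores its bits, and that signals once if a given Turing machine halts and never otherwise. We use the damped units above, with $a_0=1$ and the rational starting point of Lemma 3.8(2). In place of $z,w$ we use one amplified unit with $z_0=0$ and $z_{t+1}=\phi(\operatorname{clip}(u_t-2z_t))$.

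Without a signal, the orbit converges to zero. After a signal, $z_t$ is non-zero, alternates in sign and satisfies $|z_{t+1}|\ge\min(1,2|z_t|)$, so it does not converge. The claim follows from Lemma 3.2. □

### 3.6 Inverse-Error Mixing

For the mixing rule of [6] with an integer exponent, the three theorems have matching upper bounds.

**Theorem 3.12.** *Let $g(\varepsilon)=\varepsilon^{-\nu}$ for a fixed integer $\nu\ge1$. For every sufficiently small constant $\rho>0$ and sufficiently large constant $B$:*

1. *Finding a $\rho$-solution is PPAD-complete.*
2. *On $B$-bounded instances with at most $N$ states, the worst-case number of DP updates needed to find a $\rho$-solution is $2^{\Theta(N)}$.*
3. *Deciding convergence from every initial vector is $\Pi^1_1$-complete.*

*Proof.* The lower bounds are Theorems 3.3, 3.7 and 3.10. The values of $N$ in the proof of Theorem 3.7 form an arithmetic progression, so the second bound holds for all large $N$.

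As shown in Appendix B, $\mathcal C$ has Lipschitz constant $C=1+2\nu(m+1)\sqrt n$ if classifiers match at most $n$ states and states are matched by at most $m$ classifiers. So $\mathcal CT$ maps the cube of Section 2.2 into itself with a polynomially bounded Lipschitz constant. It can also be evaluated exactly in polynomial time at rational points. Finding a point of given residual for such maps is in PPAD [7, Proposition 2.2].

A grid of mesh $\rho/(C+1)$ on that cube contains a $\rho$-solution, namely a grid point nearest to a fixed point. On $B$-bounded instances the grid has $2^{O(N)}$ points, and each is tested with one DP update.

Finally, $\mathcal CT$ is semi-algebraic over the rationals. That the trajectory of $V_0$ is a Cauchy sequence is therefore an arithmetical condition on $V_0$ and the instance. Requiring it for all $V_0$ gives a $\Pi^1_1$ condition. □

## 4 Conclusion

We have determined how far the convergence theorem of [6] extends among mixing rules that weight averaging classifiers by a continuously differentiable function of their squared error. A constant function gives a contraction. Any other function, at any rational discount factor in (0,1), makes the fixed point equation PPAD-hard, forces exponentially many DP updates on problems with large action sets, and makes convergence undecidable. In particular, no recursively enumerable collection of sufficient conditions can cover all convergent instances.

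These are worst-case results for fixed populations. Our classifiers grow as $\gamma$ decreases or $g$ becomes flatter, and the uniform sampling distribution need not be stationary for the problem. The undecidability results rely on exact arithmetic and specially chosen initial vectors, whereas the other two bounds tolerate a constant residual. Efficient guarantees may still be possible under restrictions on classifier size or on sampling, or for mixing rules of a different form. We have not treated the absolute errors and changing populations of XCS.

## A Convex Representation of $F^*$

In this section we prove Lemma 3.6. We will write each component of $F^*$ as one fixed continuous function of a constant number of polyhedral functions.

Fix a component $j$. Let $f_t=\iota(e_t)_j\in\{-1,0,1\}$, with $f_{-1}=0$, and let $\varphi(y)=\sum_tf_tG(y)_t$. Then $F_j^*(x)=\varphi(y(x))$ and $\varphi(0)=f_0$.

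The *type* of an index $t\in\{0,\dots,L\}$ records $t\bmod4$, whether $t=0$, and the five numbers $f_0,f_{t-1},f_t,f_{t+1},f_{t+2}$. The number of possible types is an absolute constant. By (5), and because $G(\Delta_0)$ vanishes beyond index 2, each type $\chi$ has a continuous function $\varphi_\chi$ on $[0,2]^2$ such that

$$\varphi(ue_t+ve_{t+1})=\varphi_\chi(u,v)\qquad\text{whenever $t$ has type }\chi .$$

These functions do not depend on $d$, on $j$ or on the hidden path.

Let $I_\chi$ be the set of indices of type $\chi$, and put $Y_\chi=\sum_{t\in I_\chi}y_t$ and $Y'_\chi=\sum_{t\in I_\chi}y_{t+1}$. We claim that

$$\varphi(y)=f_0+\sum_\chi\big(\varphi_\chi(Y_\chi,Y'_\chi)-\varphi_\chi(0,Y'_\chi)\big) \tag{6}$$

for every $y=ue_t+ve_{t+1}\in\Delta$ with $t<L$. Only the types of $t$ and $t+1$ can contribute, and any three consecutive indices have distinct types. So the type of $t$ has $(Y_\chi,Y'_\chi)=(u,v)$ and contributes $\varphi(y)-\varphi(ve_{t+1})$. The type of $t+1$ has $(Y_\chi,Y'_\chi)=(v,0)$ and contributes $\varphi(ve_{t+1})-\varphi(0)$. This proves (6).

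The sum in (6) is a fixed continuous function $\Phi$ of the vector $Y$ of all $Y_\chi$ and $Y'_\chi$, which ranges over a cube of constant dimension. We approximate it on that cube to within $\eta$ by

$$\tilde\Phi(Y)=\max_z\big(\Phi_z-C\|Y-z\|_1\big).$$

Here $C$ is a sufficiently large integer, $z$ ranges over a sufficiently fine rational grid, and $\Phi_z$ is a rational close to $\Phi(z)$. We set

$$H_j(x)=\operatorname{clip}\big(f_0+\tilde\Phi(Y(x))\big)$$

for all $x\in\mathbb R^{2d}$. As $|F_j^*|\le1$, property 1 holds.

It remains to express $Y$ through polyhedral functions. For a possibly empty set $I\subseteq\{0,\dots,L\}$ of indices of parity $p$, define

$$M_I(x)=\max\Big\{Z_p(x),\ \max_{t\in I}\tfrac4dE_t\cdot x^p\Big\},\qquad
M_{\rm adj}=\max_{0\le t<L}\big(M_{\{t\}}+M_{\{t+1\}}\big).$$

As each half selects at most one codeword, we have on all of $\mathbb R^{2d}$

$$M_I=Z_p+\sum_{t\in I}a_t,\qquad M_{\rm adj}=Z_0+Z_1+\max_{0\le t<L}(a_t+a_{t+1}). \tag{7}$$

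Writing $M_{\rm even}$ and $M_{\rm odd}$ for the functions of the two full parity classes, we obtain

$$\theta=M_{\rm even}+M_{\rm odd}-M_{\rm adj},\qquad\sum_{t\in I}y_t=[M_I-Z_p-\theta]_+ .$$

Every component of $Y$ is a sum of this last kind, with $I=I_\chi$ or $I=(I_\chi+1)\cap\{0,\dots,L\}$.

Let us call the constant $f_0$, the functions $Z_0,Z_1,M_{\rm even},M_{\rm odd},M_{\rm adj}$, and these $M_I$ the *basic functions*. Apart from $f_0$, each is a maximum of linear functions with coefficients in $\{0,\pm4/d\}$, and so has at most $3^{2d}$ pieces.

We have obtained $H_j$ from the basic functions by a formula of linear combinations, constants and maxima that depends only on $\eta$. Applying (2) throughout gives two formulas for $H_j^+$ and $H_j^-$ that use only non-negative linear combinations, constants and maxima. These also depend only on $\eta$. Hence the $H_j^\pm$ are polyhedral, with $2^{O(d)}$ pieces, coefficients $O(1/d)$ and constant terms $O(1)$. This is property 2.

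The values $H_j^\pm(x)$ are determined by the values of the basic functions at $x$. By (7), these are determined by $x$, $a(x)$, $f_0$, and the types of $t$ and (if $t\ge1$) of $t-1$ for the indices with $a_t(x)>0$. Those types depend only on $t$, $E_0$ and $E_{t-2},\dots,E_{t+2}$. This is property 3. □

## B Lipschitz Constant of $\mathcal C$

In this section we derive the bound used in Theorem 3.12. Let $g(\varepsilon)=\varepsilon^{-\nu}$ with $\nu\ge1$, and fix a state $i$. If some classifier matches $i$ and no other state, then $(\mathcal CU)(i)=U(i)$ and there is nothing to prove.

Otherwise, suppose first that all classifiers matching $i$ have positive error. Let $\psi_k$ be their mixing weights at $i$, let $s_k=\sqrt{\varepsilon_k}$, and let $s_{\min}$ be the smallest $s_k$. We have $|U(i)-U_k|\le\sqrt n\,s_k$. Also $\psi_k\le(s_{\min}/s_k)^{2\nu}$, and so $\psi_ks_k\le s_{\min}$. Therefore

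$$|(\mathcal CU)(i)-U(i)|\le m\sqrt n\,s_{\min},\qquad|(\mathcal CU)(i)-U_k|\le(m+1)\sqrt n\,s_k .$$

The first inequality shows that $(\mathcal CU)(i)$ is also continuous where a matching error vanishes. Elsewhere, its derivatives are [6, App. B]

$$\frac{\partial(\mathcal CU)(i)}{\partial U(l)}=\sum_{k:\ i,l\in S_k}\frac{\psi_k}{|S_k|}\Big(1+2\nu s_k^{-2}\big(U(l)-U_k\big)\big((\mathcal CU)(i)-U_k\big)\Big).$$

The mean of $|U(l)-U_k|$ over $S_k$ is at most $s_k$. By the second inequality, the absolute values of these derivatives therefore sum to at most $1+2\nu(m+1)\sqrt n$.

The targets with a vanishing matching error form a finite union of proper subspaces. A segment with endpoints outside this union meets it in finitely many points. Integrating along such segments, and extending to all endpoints by continuity, gives the Lipschitz constant $1+2\nu(m+1)\sqrt n$. □
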